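# Consensus Policy Gradient over Outcome-Dependent Links: Risk Envelopes and the Worst-Case Cost of Lost Packets

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies consensus policy gradient when packet losses may depend on the sampled trajectories. We assume a fixed batch size, bounded gradient estimates, scalar weights drawn from a finite set, bounded outages, and no delays. Each network then defines a law-invariant coherent risk measure. Every limit of the algorithm is a zero of a mean gradient reweighted by the risk envelope, and every interior zero can be reached from nearby with small steps. The bias vanishes exactly when the weight matrices share a stationary vector. We then consider $N$ robots on a $d$-dimensional periodic grid that replace missing values by their own and lose $k\ge1$ packets per round on average. The worst-case bias is of exact order $\min\{1,k/L\}$, where $L=1$ for $d=1$, $L=\log N$ for $d=2$, and $L=(\log N)^d$ for $d\ge3$. The worst-case variance factor under losses independent of the data has the same order. On bounded-degree expanders, both are $O(kN^{-c})$ for some $c>0$.**

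## I. Introduction

We consider a team of mobile sensors that learns a common policy by combining local gradient steps with neighbor averaging [17]. Ma, Dentcheva, and Zavlanos [10] use this scheme with the Conditional Value-at-Risk (CVaR) gradient estimator of [16], so that the robots can share the sampling work. Their convergence theorem lets the batch size of every robot tend to infinity. Their experiment instead divides a fixed batch among the robots and relies on the network to average out the noise. A recent treatment of distributed CVaR optimization is [18].

Averaging is delicate when the robots move. The trajectory that produces a gradient sample also determines who can hear the robot afterwards. A sensor that enters a dangerous region may lose its link at the very time that it has a rare outcome to report. Connectivity assumptions do not exclude this. We ask what the team learns in this situation, and whether a large team is protected when losses are very rare.

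Our first result is that the network itself acts as a coherent risk measure [1]. For a fixed batch size and the delay-free model of Section II, its risk envelope determines the possible limits of the algorithm, up to boundary cases. A single number $\kappa$ measures the resulting bias.

Our second result determines $\kappa$ on periodic grids where a robot replaces a missing value by its own. If the whole team loses $k\ge1$ packets per round on average, one might expect a bias of order $k/N$. The worst case is instead of order $\min\{1,k/L\}$, where

$$
L=\begin{cases}1,&d=1,\\ \log N,&d=2,\\ (\log N)^d,&d\ge3.\end{cases}\tag{1}
$$

The same law governs the variance when losses are independent of the data. In the plane, one lost packet per round can thus reduce the effective team size from $N$ to order $\log N$, and no further.

Distributed stochastic approximation over prescribed random networks is analyzed in [2], [15], and state-dependent links with doubly stochastic weights in [9]. The closest work to our first result is [11], which computes the mean field of a given random protocol and shows that a lack of double stochasticity can move its limits. We treat all causal link processes of a network at once. The closest works to our second result are [6], [7], which study averaging under time-homogeneous random losses and give conditions under which the error vanishes in large networks. A different connection between perturbations and risk, for perturbed transition kernels, appears in [4].

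The proofs borrow the averaging of controlled noise [3], Nash's logarithmic functional [12], the replacement of a history-dependent control by a Markov control with the same marginals [5], and dyadic branched transport [19]. To our knowledge, the risk representation and the law (1) are new.

## II. Problem Formulation

In round $l$, the batch of robot $i\in\{1,\dots,N\}$ is generated by a seed $\omega_l^i$. The seeds are independent and uniform on $[0,1]$. Starting from a common $\theta_0\in\mathbb R^M$, the robots update

$$
\theta^i_{l+1}=\sum_jA_l(i,j)\,\theta_l^j+\epsilon_l\,g(\theta_l^i,\omega_l^i).\tag{2}
$$

This is the update of [10] with scalar weights and no delays. We write $g_\theta=g(\theta,\cdot)$, $h(\theta)=\mathbb Eg_\theta$, and $\bar\theta_l=N^{-1}\sum_i\theta_l^i$. For a function $f$ on $[0,1]$, let $\|f\|_1=\mathbb E|f|$, and let $f(\omega_l)$ be the column with entries $f(\omega_l^i)$.

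*Assumption 1:* The estimator $g$ is measurable, $|g|\le G$, and $\theta\mapsto g_\theta$ is uniformly continuous in $\|\cdot\|_1$. The steps are $\epsilon_l=(l+l_0)^{-b}$ with $1/2<b\le1$ and $l_0\ge1$.

*Remark 1:* The CVaR estimator of [10], with level $\beta$, fixed batch size $W$, and bounded rewards and signals, meets the conditions on $g$. Softmax probabilities and scores are bounded and Lipschitz in $\theta$. If actions are sampled by inversion, the batches at $\theta$ and $\theta'$ differ with probability $O(|\theta-\theta'|)$. Moreover, the likelihood-ratio identity with a leave-one-out baseline gives $h=\nabla J$, where $\beta WJ$ is the expected sum of the $\lceil\beta W\rceil-1$ smallest rewards in the batch.

A *network* consists of a strongly connected directed graph, a finite set $\mathcal A$ of row-stochastic matrices, an integer $B\ge2$, and a budget $k>0$. Each matrix has a positive diagonal and is otherwise supported on the links. One *nominal* matrix $P\in\mathcal A$ is positive on every link. The packet on a link $j\to i$ is *lost* if $A(i,j)=0$. Let $\operatorname{loss}(A)$ be the number of lost packets.

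*Assumption 2:* The link process $A_l\in\mathcal A$ is *admissible*, meaning that:

(1) $(\omega_l,A_l)$ is adapted to a filtration $\mathcal F_l$, and $\omega_l$ is independent of $\mathcal F_{l-1}$.

(2) No link loses its packet in $B$ consecutive rounds.

(3) $\limsup_t t^{-1}\sum_{l<t}\operatorname{loss}(A_l)\le k$ w.p. 1.

Taking $k$ equal to the number of links removes the budget. Every product of $NB$ consecutive matrices has entries bounded away from zero, which gives the following standard fact.

*Lemma 1:* [17] There are constants $C_0$ and $\lambda<1$, depending only on the network, and probability row vectors $\pi_l$ such that every row of $A_{t-1}\cdots A_l$ is within $C_0\lambda^{t-l}$ of $\pi_l$ in $\ell^1$. The entries of $\pi_l$ are bounded away from zero, and $\pi_l=\pi_{l+1}A_l$.

We call $\pi_l$ the *influence vector*. The weighted mean $y_l=\sum_i\pi_l(i)\theta_l^i$ satisfies

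$$
y_{l+1}=y_l+\epsilon_l\sum_i\pi_{l+1}(i)\,g(\theta_l^i,\omega_l^i).\tag{3}
$$

Since $\epsilon_s/\epsilon_l\le1+l-s$ for $s\le l$, Lemma 1 also gives

$$
\max_i|\theta_l^i-\bar\theta_l|\le C_1\epsilon_l,\tag{4}
$$

with $C_1$ independent of $l_0$. The difficulty in (3) is that $\pi_{l+1}$ depends on future links, which can react to $\omega_l$.

## III. The Risk Measure of a Network

### A. Definition and Properties

For bounded measurable $f:[0,1]\to\mathbb R$, define

$$
\rho(f)=\sup\ \limsup_{t\to\infty}\frac1t\sum_{l<t}\mathbb E[\pi_{l+1}f(\omega_l)],\qquad 
\kappa=\sup_{0\le f\le1}\{\rho(f)-\mathbb Ef\}.\tag{5}
$$

The first supremum is over all admissible processes.

*Proposition 1:* The functional $\rho$ is a law-invariant coherent risk measure: it is monotone, sublinear, commutes with adding constants, and depends only on the law of $f$. Moreover,

$$
\kappa\min_{x\in\mathbb R}\mathbb E|f-x|\ \le\ \rho(f)-\mathbb Ef\ \le\ \kappa(\sup f-\inf f).\tag{6}
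$$

*Proof:* Coherence and the upper bound follow directly from (5).

Let $\mathsf K$ be a Markov kernel that preserves the uniform law. Given an admissible process, draw a new seed from $\mathsf K(\omega_l^i,\cdot)$ for each $i,l$, using fresh randomness, and add it to $\mathcal F_l$. The same links are admissible for the new seeds. Hence $\rho(f)\ge\rho(\mathsf Kf)$.

If $f$ and $f'$ have the same law, let $\mathsf K(\omega,\cdot)$ be the uniform law conditioned on $f=f'(\omega)$. Then $\mathsf Kf=f'$ almost everywhere, and law invariance follows by symmetry.

For the lower bound, let $v$ be the sign of $f$ minus a median, with a value in $[-1,1]$ on ties chosen so that $\mathbb Ev=0$. Then $\mathbb E[vf]=\min_x\mathbb E|f-x|$. For $0\le f_0\le1$, the kernel with density $1+(f_0(\omega)-\mathbb Ef_0)v(\omega')$ preserves the uniform law, and

$$
\mathsf Kf=\mathbb Ef+\mathbb E[vf]\,(f_0-\mathbb Ef_0).
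$$

Apply $\rho$ and take the supremum over $f_0$. ■

By (5), $|\rho(f)-\rho(f')|\le N\|f-f'\|_1$. The Hahn–Banach theorem therefore gives $\rho(f)=\max_{w\in\mathcal W}\mathbb E[wf]$, where the *risk envelope* $\mathcal W$ is a convex, weak-* compact set of bounded probability densities.

*Proposition 2:* We have $\kappa=0$ if and only if some probability vector $p$ satisfies $pA=p$ for all $A\in\mathcal A$.

*Proof:* If $p$ exists, then $\pi_l=p$ for all $l$, so $\kappa=0$.

Otherwise, let $p$ be stationary for $P$, and choose $A$ and $j$ with $(pA-p)(j)\ne0$. Let $v$ take the values $\pm1$ with equal probability. In even rounds $l\ge2$, use $A$ with probability $q(1+v(\omega^j_{l-1}))$, and use $P$ in all other cases. This is admissible for small $q>0$.

The pairs $(\omega_{l-1},A_l)$ are independent across $l$. Thus $\mathbb E[\pi_lv(\omega_{l-1})]$ vanishes for odd $l$, and for even $l$ it equals

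$$
q\,\big(\mathbb E[\pi_{l+1}](A-P)\big)(j).
$$

By Lemma 1, $\mathbb E\pi_{l+1}\to p$ uniformly in $l$ as $q\to0$. Hence $\rho(v)>0$ or $\rho(-v)>0$. ■

### B. Limits of the Learning Algorithm

We first express $\rho$ through finite blocks. A *$T$-plan* is a joint law of $(\omega_l,A_l)_{l<T}$ satisfying parts (1) and (2) of Assumption 2. Define

$$
S(f)=\frac1N\sum_{l<T}\mathbf 1^\top A_{T-1}\cdots A_{l+1}f(\omega_l).
$$

Let $V_T(f,k')$ be the supremum of $\mathbb ES(f)/T$ over plans with at most $k'T$ expected losses. Plans can be mixed, so $V_T(f,\cdot)$ is concave and nondecreasing. The nominal plan gives $V_T(f,0)\ge\mathbb Ef$.

*Lemma 2:* For a constant $C_2$ depending only on the network,

$$
|\rho(f)-V_T(f,k)|\le C_2\|f\|_\infty/T.
$$

Every admissible process satisfies $\limsup_t t^{-1}\sum_{l<t}\pi_{l+1}f(\omega_l)\le\rho(f)$ w.p. 1.

*Proof:* By Lemma 1, the sum of $\pi_{l+1}f(\omega_l)$ over a block of $T$ rounds differs from that block's $S(f)$ by at most $C_2\|f\|_\infty$.

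Since $S(f)$ does not involve $A_0$, we may set $A_0=P$ in any plan. Independent repetitions of such a plan are admissible when it has at most $kT$ expected losses. This gives $\rho(f)\ge V_T(f,k)-C_2\|f\|_\infty/T$.

Conversely, condition an admissible process on the past before block $m$. The block is then a plan, with expected number of losses $k_mT$, say. The strong law for bounded martingale differences shows that the averages of $k_m$ have upper limit at most $k$. The same law, Jensen's inequality, and continuity of $V_T(f,\cdot)$ at $k>0$ give

$$
\limsup_t\frac1t\sum_{l<t}\pi_{l+1}f(\omega_l)\le V_T(f,k)+C_2\|f\|_\infty/T\quad\text{w.p. 1}.
$$

The reverse Fatou lemma yields the upper bound on $\rho$. Letting $T\to\infty$ yields the last claim. ■

The set of reweighted mean gradients $\mathcal D(\theta)=\{\mathbb E[wg_\theta]:w\in\mathcal W\}$ is compact and convex, with support function $v\mapsto\rho(v^\top g_\theta)$. Let

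$$
\mathcal Z=\{\theta:0\in\mathcal D(\theta)\},\qquad 
\mathcal Z^\circ=\{\theta:0\in\operatorname{int}\mathcal D(\theta)\}.
$$

*Theorem 1:* Let Assumption 1 hold.

(1) For every admissible process, w.p. 1, if $\bar\theta_l$ converges then its limit lies in $\mathcal Z$.

(2) Every $\theta^*\in\mathcal Z^\circ$ has a neighborhood $U$ with the following property. For $\theta_0\in U$, $\delta>0$, and all sufficiently large $l_0$, some admissible process makes all robots converge to $\theta^*$ with probability at least $1-\delta$.

(3) If $h=\nabla J$, with $J$ bounded and $\nabla J$ Lipschitz, then every admissible process satisfies $\liminf_l|\nabla J(\bar\theta_l)|^2\le4G^2\kappa$ w.p. 1.

*Proof:* (1) Work on the probability-one event on which two families of statements hold for all rational $v$ and $\theta'$. The first is Lemma 2 for $f=v^\top g_{\theta'}$. The second is the martingale strong law for $|g(\theta_l^i,\omega_l^i)-g(\theta',\omega_l^i)|$.

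Suppose that $\bar\theta_l\to\theta^*\notin\mathcal Z$. By separation and continuity, there are rational $v,\theta'$ with

$$
\rho(v^\top g_{\theta'})+N|v|\,\|g_{\theta'}-g_{\theta^*}\|_1<0.
$$

By (4), the time averages of $\sum_i\pi_{l+1}(i)v^\top g(\theta_l^i,\omega_l^i)$ then have a negative upper limit. The steps decrease and have infinite sum, so summation by parts in (3) gives $v^\top y_l\to-\infty$. This contradicts $y_l\to\theta^*$.

For the other two parts, consider a block of $T$ rounds starting at $l$, and any $\mathcal F_{l-1}$-measurable $\theta'$. Expanding (2) and using (4),

$$
\bar\theta_{l+T}-\bar\theta_l=\epsilon_l\big(S(g_{\theta'})+\xi\big),\tag{7}
$$

where

$$
\mathbb E\big[|\xi|\,\big|\,\mathcal F_{l-1}\big]\le C_1+\frac{GT^2}{l+l_0}+\sum_{s=l}^{l+T-1}\sum_i\mathbb E\big[\|g_{\theta_s^i}-g_{\theta'}\|_1\,\big|\,\mathcal F_{l-1}\big].\tag{8}
$$

(2) Choose $\eta>0$ with $\rho(v^\top g_{\theta^*})\ge5\eta$ for all unit $v$, and choose $T>\max\{C_1,C_2G\}/\eta$. By Lemma 2, each unit $v$ has a plan with $A_0=P$, at most $kT$ expected losses, and $v^\top\mathbb ES(g_{\theta^*})>4\eta T$. By compactness, finitely many plans suffice. Choose $r_0$ so that $N\|g_\theta-g_{\theta^*}\|_1\le\eta$ for $|\theta-\theta^*|\le2r_0$.

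At the start of each block, run a plan for the direction from $\bar\theta_l$ to $\theta^*$, or for any direction if they coincide. If $D_l:=|\bar\theta_l-\theta^*|^2$ exceeds $r_0^2$ at the start of a block, stop and use $P$ forever. This process is admissible by the martingale strong law. For large $l_0$, (7) and (8) give, before stopping,

$$
\mathbb E[D_{l+T}\mid\mathcal F_{l-1}]\le D_l-2\eta T\epsilon_l\sqrt{D_l}+O(\epsilon_l^2).\tag{9}
$$

The martingale part of the stopped sequence has variance $O(\sum_l\epsilon_l^2)$, which tends to zero as $l_0\to\infty$. If $|\theta_0-\theta^*|<r_0/2$, Doob's inequality makes the probability of stopping at most $\delta$.

By (9) and the almost-supermartingale theorem [13], on the remaining event $D_l$ converges and $\sum\epsilon_l\sqrt{D_l}<\infty$ along block starts. The limit is therefore zero, and (4) gives the claim.

(3) Use (7) with $\theta'=\bar\theta_l$ and $f=-\nabla J(\bar\theta_l)^\top g_{\bar\theta_l}$, so that $|f|\le G^2$. Let $k_mT$ be the conditional expected number of losses in the block. Concavity, Lemma 2, and (6) give

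$$
V_T(f,k_m)-\mathbb Ef\le(1+k_m/k)\,G^2(2\kappa+C_2/T).
$$

The conditional expected increase of $J$ over the block is thus at least

$$
\epsilon_lT\Big[|\nabla J(\bar\theta_l)|^2-(1+k_m/k)G^2(2\kappa+C_2/T)-GC_1/T-o(1)\Big].
$$

The associated martingale converges, and $J$ is bounded. By summation by parts, the step-weighted averages of $k_m$ have upper limit at most $k$. Summing over blocks gives $\liminf|\nabla J(\bar\theta_l)|^2\le4G^2\kappa+O(1/T)$, and $T$ is arbitrary. ■

*Corollary 1:* Let Assumption 1 hold. Suppose that $h(\theta^*)=0$, that $h$ has an invertible derivative at $\theta^*$, and that $g_{\theta^*}$ has nonsingular covariance. There are $c,C,r_0>0$, independent of the network, such that $\mathcal Z^\circ$ contains the open ball of radius $c\kappa$ about $\theta^*$, and every point of $\mathcal Z$ within $r_0$ of $\theta^*$ is within $C\kappa$ of it.

*Proof:* Near $\theta^*$, $|h(\theta)|$ is comparable to $|\theta-\theta^*|$. Also, $\min_x\mathbb E|v^\top g_\theta-x|$ is bounded below there, uniformly over unit $v$. Apply (6) to $v^\top g_\theta$. ■

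Thus $\kappa$ gives the order of the worst-case displacement of a regular equilibrium, for every learning problem at once. This does not conflict with [10], where growing batches make the noise vanish.

## IV. Packet Losses in Large Networks

Let the graph now be undirected and connected, with degrees at most $\Delta$. Each received packet has weight $a\in(0,1/(2\Delta)]$, and the remaining weight is on the diagonal. Thus a robot replaces a missing value by its own, as in [6]. The set $\mathcal A$ contains all loss patterns, and we assume $k\ge1$. In this section, $c$ and $C$ denote positive constants that depend only on $\Delta$, $a$, and $B$, unless stated otherwise.

Besides $\kappa$, we study

$$
\nu=\sup\ \limsup_{t\to\infty}\frac1t\sum_{l<t}\mathbb E\|\pi_l\|_2^2,
$$

where the supremum is over admissible processes that are *independent* of the seeds. For such processes, $\|\pi_{l+1}\|_2^2$ is the factor multiplying the single-robot noise covariance in (3) when the robots agree. It equals $1/N$ without losses, so $1/\nu$ is the worst-case effective team size.

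### A. Concentrating Influence Requires Losses

Let $\psi(x)=\min\{x,x^2\}$ for $x\geq 0$, and define

$$
F_l(i)=\log(N\pi_l(i)),\qquad \mathcal E(F)=\sum_{\text{edges }\{i,j\}}\psi(|F(i)-F(j)|).
$$

*Lemma 3:* Every admissible process satisfies $\limsup_t t^{-1}\sum_{l<t}\mathcal E(F_l)\le Ck$ w.p. 1.

*Proof:* Fix $l$ and put $F=F_{l+1}$. Call an edge intact if both of its packets arrive in round $l$. Let $\tilde A$ be the symmetric stochastic matrix that gives weight $a$ to intact edges and zero to other edges. Let $m_j$ be the largest value of $|F(i)-F(j)|$ over intact edges at $j$, or zero if there are none. Set

$$
\delta_l(j)=F_l(j)-F_{l+1}(j),\qquad 
\tilde\delta(j)=\log\sum_i\tilde A(j,i)e^{F(i)-F(j)}.
$$

Let $Y=F(i)-F(j)$, with $i$ drawn from $\tilde A(j,\cdot)$. Each value of $Y$ has probability at least $a$, so $\max Y-\mathbb EY\ge am_j$. Consequently,

$$
\tilde\delta(j)-\mathbb EY\ge\log\big(1+a(e^{am_j}-1-am_j)\big)\ge c\,\psi(m_j).
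$$

The means $\mathbb EY$ sum to zero over $j$, by symmetry. Hence $\sum_j\tilde\delta(j)\ge c\sum_j\psi(m_j)$.

If all edges at $j$ are intact, then $\delta_l(j)=\tilde\delta(j)$. At the other vertices, of which there are at most $2\operatorname{loss}(A_l)$, the entrywise bound $A_l\ge\tilde A/2$ gives $\delta_l(j)\ge\tilde\delta(j)-\log2$. Therefore

$$
c\sum_j\psi(m_j)+\sum_j(\delta_l(j)-\tilde\delta(j))_+\le\sum_j\delta_l(j)+2\operatorname{loss}(A_l).\tag{10}
$$

The first sum on the right telescopes in $l$, and $F_l$ is bounded by Lemma 1. Also $\tilde\delta(j)\le m_j$, so $(\tilde\delta(j)-1)_+\le\psi(m_j)$. At most $\operatorname{loss}(A_l)$ edges are not intact. Thus (10) bounds the long-run averages of both

$$
\sum_{\{i,j\}}\min\{1,|F_l(i)-F_l(j)|^2\}\qquad\text{and}\qquad\sum_j(\delta_l(j)-1)_+\tag{11}
$$

by $Ck$.

Each link delivers within any $B$ rounds, and diagonal entries are at least $1/2$. For neighbors $i,j$, it follows that

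$$
\pi_{l-B}(j)\ge a2^{-B}\pi_l(i).\tag{12}
$$

Hence $F_l(i)-F_l(j)\le C+\sum_{s=l-B}^{l-1}(\delta_s(j)-1)_+$. Combine this with (11) and the inequality $\psi(x)\le C\min\{1,x^2\}+(x-C)_+$, valid for $C\ge1$. ■

Let $r$ be the largest integer with $(a2^{-B})^{2r}\ge N^{-1/4}$. In the rest of this subsection $N$ is large, so that $r$ is of order $\log N$. Define $\Gamma$ as the infimum of $\mathcal E(F)$ over all $F$ such that $N^{-1}\sum_ie^{F(i)}=1$ and $F\ge\frac14\log N$ on some ball of radius $r$.

*Lemma 4:* We have $\max\{\kappa,\nu\}\le Ck\,(\Gamma^{-1}+N^{-1/2}\log N)$.

*Proof:* Call $l$ heavy if $\max_i\pi_l(i)\ge N^{-1/2}$. Put $\ell_0=Br$, and let $\mathcal H$ be the union of the integer intervals $[l-\ell_0,l]$ over heavy $l$.

Suppose that $l$ is heavy and $\ell_0\le l-s\le2\ell_0$. Iterating (12) and the diagonal bound gives $\pi_s\ge N^{-3/4}$ on a ball of radius $r$. Hence $\mathcal E(F_{t-\ell_0})\ge\Gamma$ for all $t\in\mathcal H$ with $t\ge\ell_0$. By Lemma 3, $\mathcal H$ has upper density at most $Ck/\Gamma$. Since $\|\pi_l\|_2^2\le\max_i\pi_l(i)$, the bound on $\nu$ follows.

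For $\kappa$, take $|f|\le1$ with $\mathbb Ef=0$. Define the loss-free field by $z_0=0$ and $z_{l+1}=Pz_l+f(\omega_l)$. Then

$$
\pi_{l+1}f(\omega_l)=\pi_{l+1}z_{l+1}-\pi_lz_l+\pi_{l+1}(A_l-P)z_l.\tag{13}
$$

We need a bound on the increments of $z$. Suppose that $0\le t-s\le\ell$ and $\operatorname{dist}(i,j)\le\ell$. Then $z_t(i)-z_s(j)$ is a linear combination of the independent variables $f(\omega_l^{i'})$, and its squared coefficients sum to at most $C\ell$.

Indeed, rounds $s,\dots,t-1$ contribute at most $\ell$. The spectrum of $P$ lies in $[0,1]$, so earlier rounds contribute at most

$$
\sum_{m\ge0}\|\varphi P^m\|_2^2\le\varphi(I-P)^{\dagger}\varphi^\top,\qquad\varphi=e_iP^{t-s}-e_j.
$$

Here $e_i$ is a coordinate row vector and $\dagger$ denotes the pseudoinverse. The vector $\varphi$ is an average of vectors $e_{i'}-e_j$ with $\operatorname{dist}(i',j)\le2\ell$. For each of these, the quadratic form is $1/a$ times an effective resistance, and so is at most $2\ell/a$. Convexity gives the same bound for $\varphi$.

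For fixed $s$, let $\zeta_s$ be the supremum of $(|z_t(i)-z_s(j)|-C_3\ell)_+$ over $\ell\ge\ell_0$ and all such $t,i,j$. Hoeffding's inequality gives, for a large constant $C_3$,

$$
\mathbb E\zeta_s\le CN^2\sum_{\ell\ge\ell_0}(\ell+1)e^{-cC_3^2\ell}\le1/N.
$$

If $l+1\notin\mathcal H$, the last term of (13) is at most

$$
N^{-1/2}\operatorname{loss}(A_l)\,(C_3\ell_0+\zeta_l).
$$

Now let $\{s+1,\dots,t\}$ be a maximal interval of $\mathcal H\cap[1,T]$. The identity $\pi_s=\pi_tA_{t-1}\cdots A_s$ couples $\pi_s$ and $\pi_t$ at graph distance at most $t-s$. By (13),

$$
\sum_{l=s}^{t-1}\pi_{l+1}(A_l-P)z_l\le(t-s)+C_3\max\{t-s,\ell_0\}+\zeta_s.
$$

All but at most two of these intervals have length at least $\ell_0$.

Sum (13) over $l<T$, take expectations, and divide by $T$. The boundary term satisfies $\mathbb E|\pi_Tz_T|\le N\sqrt T$. Using $\operatorname{loss}(A_l)\le\Delta N$ in the terms containing $\zeta_l$, the upper limit is at most $C(k/\Gamma+kN^{-1/2}\log N+N^{-1/2})$. ■

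*Lemma 5:* On the torus $(\mathbb Z/n\mathbb Z)^d$ with $d\ge2$, we have $\Gamma\ge cL$. On a graph in which every set $U$ of at most $N/2$ vertices has at least $\chi|U|$ boundary edges, where $\chi>0$, we have $\Gamma\ge cN^c$, with $c$ depending also on $\chi$.

*Proof:* Let $F$ be as in the definition of $\Gamma$, and write $|\nabla_eF|$ for its absolute difference across an edge $e$.

On the torus, start from a cube of side comparable to $r$ inside the ball. Take nested cubes whose sides double, except at the last step, until the torus is covered. The mean of $F$ is at least $\frac14\log N$ on the first cube. By Jensen's inequality it is at most zero on the last.

The $\ell^1$ Poincaré inequality on a cube $Q$ of side $s$ states that $\sum_Q|F-\operatorname{mean}_QF|\le Cs\sum_{e\subset Q}|\nabla_eF|$. Applying it to consecutive means gives

$$
\tfrac14\log N\le\sum_e\phi_e|\nabla_eF|,\qquad 0\le\phi_e\le Cs_e^{1-d},
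$$

where $s_e$ is the side of the first cube containing $e$. Thus $\max_e\phi_e\le Cr^{1-d}$. Moreover, $\sum_e\phi_e^2$ is at most $C\log N$ for $d=2$ and at most $Cr^{2-d}$ for $d\ge3$.

For $0\le y\le1$ we have $\psi(x)\ge xy-y^2/4$. Hence, whenever $0\le\mu\max_e\phi_e\le1$,

$$
\mathcal E(F)\ge\frac\mu4\log N-\frac{\mu^2}4\sum_e\phi_e^2.
$$

Take $\mu$ to be a small constant for $d=2$, and a small multiple of $r^{d-1}$ for $d\ge3$.

On the expander, put $F'=\min\{1,(F-\log2)_+\}$. It is supported on at most $N/2$ vertices. It equals one on the ball, which has at least $\min\{N/2,(1+\chi/\Delta)^r\}$ vertices. Cheeger's inequality gives

$$
\mathcal E(F)\ge\sum_e|\nabla_eF'|^2\ge\frac{\chi^2}{2\Delta}\sum_iF'(i)^2\ge cN^c.\qquad\blacksquare
$$

### B. Concentrating Influence with Few Losses

The recursion $\pi_l=\pi_{l+1}A_l$ describes a random walker that runs backward through the rounds. Losing the packet $j\to i$ cancels its move from $i$ to $j$.

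A fixed trap of radius $C\log N$ holds the walker at a cost of order $(\log N)^d$ losses per round. This matches Lemma 5 only for $d\ge3$. For $d\le2$, we instead let parts of the influence diffuse freely and periodically collect them along a dyadic tree.

*Lemma 6:* On the torus with $n\ge3$, there are periodic sequences of probability vectors $u_l$ and link rates $q_l(i,j)\in[0,1/2]$, with $q_l=0$ for odd $l$, such that:

(1) $u_l=u_{l+1}\bar A_l$, where $\bar A_l$ is the stochastic matrix with link weights $a(1-q_l(i,j))$.

(2) The average of $\sum_{i,j}q_l(i,j)$ over a period is at most $CL$.

(3) $\|u_l\|_2^2\ge c$ for all $l$, and $\sum_{i,j}u_{l+1}(i)q_l(i,j)\ge1/4$ for even $l$.

*Proof:* We construct a walker with memory on $\mathbb Z^d$, project it to the torus, and remove the memory. Here $|\cdot|$ denotes the maximum norm.

*Step 1: Tracking.* The walker $X$ carries a target $Z$. In a *free* step it moves to each neighbor with probability $a$, and $Z$ copies the move. A *guided* step is the same, except that $Z$ does not copy the move and, in even rounds, each move that increases $\|X-Z\|_{\ell^1}$ is cancelled with probability $1/2$. Guided steps come in groups of $H$, where $H\ge8/a$ is a fixed even integer. After each group, $Z$ may make one unit move.

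Let $D$ be a coordinate of $X-Z$. When $D\ne0$, a guided step multiplies the conditional expectation of $e^{\tau|D|}$ by $1-a\tau/2+O(\tau^2)$ in even rounds and by $1+O(\tau^2)$ in odd rounds. If $D'$ is the value after a group and a target move, then

$$
\mathbb Ee^{\tau|D'|}\le e^{\tau-aH\tau/4+O(H\tau^2)}\,\mathbb Ee^{\tau|D|}+C.
$$

The factor is less than one for a small constant $\tau>0$, and free steps leave $D$ unchanged.

All schedules below are cyclic, and the target path in a cycle is determined by that cycle's free steps. The drift inequality gives a stationary law for $X-Z$ at cycle starts, with bounded exponential moment. We use this law, so the process is periodic and defined for all rounds. At all times,

$$
\Pr(|X-Z|\ge x\mid\text{target path of the cycle})\le Ce^{-\tau x}.\tag{14}
$$

*Step 2: Removing memory.* Our walker is a mixture of such schedules. With probability at least $1/2$ it is *pinned*, that is, always guided with $Z=0$.

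Let $u_{l+1}$ be its law on the torus before round $l$. Let $q_l(i,j)$ be one half of the conditional probability, given position $i$, that the move to $j$ is subject to cancellation. Then (1) holds, as in [5]. The pinned part and (14) give (3), because at least $d$ of its moves are subject to cancellation in each even round.

Let $\sigma_l(i)$ be the probability of being at $i$ and guided in round $l$. Then

$$
\sum_{i,j}q_l(i,j)\le d\sum_i\frac{\sigma_l(i)}{u_{l+1}(i)},\tag{15}
$$

and each ratio is at most one.

*Step 3: The case $d\ge3$.* Give the remaining probability $1/2$ to an always free walker that is uniform on the torus. Then $u_l\ge1/(2N)$. By (14), the sum (15) is at most

$$
C\sum_{x\in\mathbb Z^d}\min\{1,Ne^{-\tau|x|}\}\le C(\log N)^d.
$$

*Step 4: Schedules for $d\le2$.* Fix a large power of two $R_0$. Use the scales $R=R_0,2R_0,\dots$, up to the first that is at least $n$.

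A cycle at scale $R$ starts with $Z=0$ and makes $HR^2$ free steps, ending with $Z=Y$. Let $Y^{(m)}$ be $Y$ with each coordinate rounded toward zero to a multiple of $2^m$. The cycle continues with one guided stage for each $m\ge0$ with $2^m\le HR^2$. Stage $m$ lasts $dH2^m$ steps and moves $Z$ from $Y^{(m)}$ to $Y^{(m+1)}$ along a shortest path that depends only on $Y^{(m)}$. After the last stage, $Z=0$. Pad the cycle with guided steps to length $(2dH+1)HR^2$.

Give scale $R$ total probability $1/(2R)$, divided equally among $2(2dH+1)$ copies shifted in time by multiples of $HR^2/2$. The pinned walker receives the remaining probability.

We use two standard estimates for the displacement $Y_t$ after $t$ free steps:

$$
\Pr(Y_t=x)\le Ct^{-d/2}e^{-c|x|^2/t},\qquad 
\Pr(Y_t=x)\ge ct^{-d/2}\ \ \text{if }|x|\le2\sqrt t,\ t\ge C.\tag{16}
$$

Both follow from the local limit theorem [8]. For the first, split the walk at time $t/2$ and also use Hoeffding's inequality.

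At every time, some copy at each scale is in the second half of its free phase. By (14) and (16), that copy has probability at least $cR^{-d}$ at every $|x|\le R$. Choosing the first scale with $R\ge|x|$ gives

$$
u_l(i)\ge c(1+|i|)^{-d-1},\tag{17}
$$

where $|i|$ is the distance to the origin on the torus.

*Step 5: Counting losses for $d\le2$.* Bound each ratio in (15) by its fourth root. The fourth root is subadditive, so we may split $\sigma_l$ by schedule, by the value of $Y^{(m)}$, and by position in $\mathbb Z^d$. By (14) and (17), a guided part with probability $p$ and target $z$ contributes at most

$$
C\sum_{x\in\mathbb Z^d}\big(pe^{-\tau|x-z|}(1+|x|)^{d+1}\big)^{1/4}\le C\big(p(1+|z|)^{d+1}\big)^{1/4}.\tag{18}
$$

The pinned walker therefore costs $O(1)$ per round. At scale $R$, the padding and the parts with $Y^{(m)}=0$ cost $O(R^{-1/4})$ per round.

Consider stage $m$ and a nonzero $w\in2^m\mathbb Z^d$. At most $2^{(m+1)d}$ points round to $w$, and each has norm at least $|w|$. By (16), the part with $Y^{(m)}=w$ has probability

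$$
p\le C2^{md}R^{-d-1}e^{-|w|/R}.
$$

Its target satisfies $|z|\le|w|$, so (18) is at most $C2^{md/4}e^{-|w|/(8R)}$. Summing over $w\neq0$ and over the duration of the stage gives at most

$$
C\,2^m\,2^{md/4}\,(R/2^m)^d.
$$

For $d=2$, this is $CR^22^{-m/2}$, and the sum over stages is $O(R^2)$. A cycle lasts at least $R^2$ rounds, so each of the $O(\log N)$ scales costs $O(1)$ per round.

For $d=1$, it is $CR2^{m/4}$, and the sum over stages is $O(R^{3/2})$. Scale $R$ then costs $O(R^{-1/4})$ per round in total, which is summable over scales. This proves (2). ■

### C. The Sharp Rates

*Theorem 2:* Consider the loss model of this section, with $k\ge1$.

(1) On the torus $(\mathbb Z/n\mathbb Z)^d$, with $n\ge3$, $N=n^d$, and $L$ as in (1),

$$
c\min\{1,k/L\}\ \le\ \kappa,\ \nu\ \le\ C\min\{1,k/L\},
$$

where $c$ and $C$ depend only on $d$, $a$, and $B$.

(2) On graphs with edge expansion at least $\chi>0$, both $\kappa$ and $\nu$ are at most $CkN^{-c}$, where $c$ and $C$ depend only on $\Delta$, $a$, $B$, and $\chi$.

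*Proof:* Both quantities are at most one. This settles the upper bounds for $d=1$ and for bounded $N$. The remaining upper bounds follow from Lemmas 4 and 5.

For the lower bounds, first ignore the budget. Let $v$ take the values $\pm1$ with equal probability. In round $l\ge1$, lose the packet $j\to i$ with probability

$$
q_l(i,j)\big(1-v(\omega^j_{l-1})\big),\tag{19}
$$

using independent coins and the rates of Lemma 6. No packet is lost in an odd round, so part (2) of Assumption 2 holds.

The pairs $(\omega_{l-1},A_l)$ are independent across $l$, and $\mathbb EA_l=\bar A_l$. Hence $\mathbb E\pi_l$ satisfies the same backward recursion as $u_l$. By Lemma 1, products of the matrices $\bar A_l$ forget their initial vector geometrically, so $\mathbb E\pi_l=u_l$.

For $i\ne j$ we have $\mathbb E[(1-v(\omega^j))(v(\omega^i)-v(\omega^j))]=1$. Thus, for even $l$,

$$
\mathbb E[\pi_lv(\omega_{l-1})]=u_{l+1}\,\mathbb E[A_lv(\omega_{l-1})]=a\sum_{i,j}u_{l+1}(i)q_l(i,j)\ge a/4.\tag{20}
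$$

To meet the budget, divide time into long epochs of equal length. Use (19) in the first fraction $\alpha=c\min\{1,k/L\}$ of each epoch, and lose no packets in the rest. For small $c$ and long epochs, Lemma 6 and the strong law make this process admissible.

In an active interval, $\mathbb E\pi_l-u_l$ decays geometrically with the distance to the end of the interval. Its total effect per epoch is therefore bounded independently of the epoch length. Inactive rounds contribute zero to the left side of (20). Letting the epoch length grow gives $\rho(v)\ge a\alpha/8$, and so $\kappa\ge a\alpha/16$.

Finally, omit the factor $1-v$ in (19). The losses are then independent of the seeds and have the same mean matrices. Since $\mathbb E\|\pi_l\|_2^2\ge\|\mathbb E\pi_l\|_2^2$, Lemma 6 gives $\nu\ge c\alpha$. ■

The dependence on the data in (19) is local: a packet can be lost only when its sender's last outcome lies in a fixed set, such as the worse half of its batches. The rates themselves are designed in advance and do not use the data. If the same number of losses is spread evenly over the links, the computation (20) gives a bias of order $k/N$. The amplification in Theorem 2 therefore comes from where and when the losses occur.

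## V. Conclusions

For consensus policy gradient with a fixed batch size, scalar weights, and no delays, outcome-dependent links replace the mean gradient by a set of gradients reweighted by a coherent risk envelope. On a two-dimensional periodic grid where robots substitute their own values for missing ones, one lost packet per round can displace a regular equilibrium by order $1/\log N$, and this order is exact. A common stationary vector removes the bias, and expansion makes it polynomially small in $N$ for a fixed loss budget.

These are worst-case results for the update (2). They do not cover protocols that recover lost information through additional state, such as robust push-sum [14]. Delays, coordinate-dependent weights, and the attainability of points in $\mathcal Z\setminus\mathcal Z^\circ$ are not treated here.
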